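# PENALIZED ATOMICLIFT: NO SPURIOUS SPIKES AND ORDER-OPTIMAL LOCALIZATION OF SEPARATED SPIKES UNDER BOUNDED NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the recovery of $K$ spikes, separated by $2/f_c$, from their noisy convolution with an unknown point spread function of cut-off frequency $f_c$. The point spread function lies in a known random $L$-dimensional subspace with isotropic, $\mu$-incoherent rows. The existing guarantee for AtomicLift allows spurious spikes and controls locations only at the square root of the noise level $\epsilon$. We analyze a penalized form of AtomicLift with a tapered residual. For each fixed signal, with high probability, it returns at most one spike near each true spike and none elsewhere. Every amplitude error is $O(\epsilon)$, and a spike of normalized amplitude $\tilde a_k$ is displaced by $O(\epsilon/(f_c|\tilde a_k|))$. For arbitrary amplitudes, $f_c\gtrsim\mu K^{3/2}L\log(f_c/\delta)$ suffices, where $\delta$ is the failure probability. If all amplitudes exceed a numerical multiple of $\epsilon$, then $f_c\gtrsim\mu KL\log(f_c/\delta)$ suffices and exactly $K$ spikes are returned. Under bounded noise, no method improves the two error bounds or the detection threshold by more than a constant factor. Gaussian noise is also covered.

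***Index Terms*—** blind spikes deconvolution, atomic norm, support recovery, minimax localization

## 1. INTRODUCTION

In blind spikes deconvolution, a train of spikes is observed through a low-pass filter that is itself unknown. When the filter belongs to a known subspace, lifting makes the problem linear, and the AtomicLift algorithm of Chi [2] solves it by atomic norm minimization. For noise of norm at most $\epsilon$, Chi [1] states a localization guarantee, modeled on [3], under the condition $f_c\gtrsim\mu K^2L^2\log^2(f_c/\delta)$. That guarantee does not limit the number of estimated spikes, and the location accuracy it provides is of order $\sqrt\epsilon$.

Later work on the blind problem has mostly addressed sample size and signal error. Noiseless recovery from about $KL$ samples, up to logarithms, was shown in [4] for randomly oriented point spread functions and in [5] for a Hankel-based program. Li, Wakin and Tang [6] bound the mean squared error of a penalized program from about $\mu K^2L$ samples. These results do not count the spikes returned from noisy data.

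Counting results are known when the point spread function is given. Duval and Peyré [7] treat sufficiently small noise under a nondegeneracy condition. Li and Tang [8] treat complete Fourier data with Gaussian noise, assuming separation $2.5009/f_c$ and a condition on the dynamic range. For scalar random measurements, Poon, Keriven and Peyré [9] need about $K$ samples if the signs are random and $K^{3/2}$ otherwise. Their admissible noise level decays at least like $1/K$, and their error bound carries a factor $\sqrt K$.

In this paper we prove such a result for the blind problem, without a small-noise assumption. We use a penalized AtomicLift with a tapered residual and the subspace and separation assumptions of [1]. The bounded noise may be adversarial and as large as a constant fraction of the weakest spike to be detected. The error bounds hold spike by spike, do not involve $K$, and are optimal in order for bounded noise. Signs and dynamic range are arbitrary. We also show that the constrained program of [1] can place mass $\sqrt K\epsilon/4$ far from the true spikes, so it cannot have these properties.

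The taper and the primal-dual witness built by a contraction follow [8]. The main new step is a sup-norm estimate for the solution of the nonlinear optimality equations, which depends on the random subspace. We obtain it by expanding the solution in the randomness. This extends the moment method that Candès, Romberg and Tao [10] applied to a linear Neumann series, and it uses an operator argument in the spirit of Buchholz [11] to keep the dependence on $L$ linear.

Section 2 recalls the model. Section 3 states the guarantee and proves its sharpness, Section 4 proves the guarantee, and Section 5 concludes. We write $\|\cdot\|$ for Euclidean and operator norms, a bar on $b_n$ or on a complex scalar for conjugation, and $\langle a,b\rangle=\operatorname{Re}(a^Hb)$. The letters $C,c$ denote positive numerical constants that may change between occurrences.

## 2. BACKGROUNDS

Let $N=2f_c+1$, and let $c(\tau)\in\mathbb C^N$ have entries $N^{-1/2}e^{-2\pi\mathrm in\tau}$, $|n|\le f_c$. The spikes have locations $\tau_k\in[0,1)$ and amplitudes $a_k$. The point spread function has Fourier samples $Bh$, where $\|h\|=1$ and $B$ has rows $b_n^T$. After lifting, the data are

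$$y=\mathcal X(Z^\star)+w,\qquad \mathcal X(Z)_n=e_n^TZb_n,\qquad Z^\star=\sum_{k=1}^Kc(\tau_k)d_k^T,\tag{1}$$

with $d_k=\tilde a_kh$ and $\tilde a_k=\sqrt Na_k$. We allow arbitrary nonzero $d_k\in\mathbb C^L$, so each spike may have its own point spread function.

As in [1], the $b_n$ are i.i.d. and satisfy

- *isotropy:* $\mathbb E\,b_nb_n^H=I_L$;
- *incoherence:* every entry of $b_n$ has squared modulus at most $\mu$.

Let $\Delta$ be the minimum wrap-around distance between the spikes. The atomic norm $\|Z\|_{\mathcal A}$ is the minimum of $\sum_j\|d_j'\|$ over decompositions $Z=\sum_jc(\tau_j')d_j'^T$. The program studied in [1] is

$$\min_Z\|Z\|_{\mathcal A}\quad\text{s.t.}\quad\|y-\mathcal X(Z)\|\le\epsilon.\tag{2}$$

Let $T_k$ be the interval of radius $0.1649/f_c$ around $\tau_k$. For the estimated spikes $(\hat\tau_j,\hat d_j)$, Theorem 1 of [1] asserts that each of

$$\Big|\tilde a_k-\sum_{\hat\tau_j\in T_k}h^H\hat d_j\Big|,\qquad\sum_{\hat\tau_j\in T_k}\|\hat d_j\|f_c^2(\hat\tau_j-\tau_k)^2,\qquad\sum_{\hat\tau_j\notin\cup_kT_k}\|\hat d_j\|\tag{3}$$

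is at most $C\epsilon$.

## 3. PENALIZED ATOMICLIFT WITH NOISE

We consider noise $w=w^{\rm b}+w^{\rm g}$. The part $w^{\rm g}$ has i.i.d. $\mathcal{CN}(0,\sigma^2)$ entries and is independent of $B$. The part $w^{\rm b}$ satisfies $\|w^{\rm b}\|\le\epsilon$ and may depend on everything else. The model of [1] is the case $\sigma=0$.

Put $M=N+1$, and let $\omega_n=\frac2M\cos^2(\pi n/M)$ be the Hann weights. For $\lambda>0$ we solve

$$\hat Z=\operatorname*{argmin}_Z\ \frac12\sum_{|n|\le f_c}N\omega_n|y_n-\mathcal X(Z)_n|^2+\lambda\|Z\|_{\mathcal A}.\tag{4}$$

Like (2), this is a semidefinite program, and it does not use $K$.

### 3.1. Spike localization via the dual polynomial

The dual polynomial of (4) is

$$Q(\tau)=\frac{\sqrt N}\lambda\sum_{|n|\le f_c}\omega_n\big(y_n-\mathcal X(\hat Z)_n\big)e^{2\pi\mathrm in\tau}\bar b_n,$$

and the estimated locations are its peaks, $\hat{\mathcal T}=\{\tau:\|Q(\tau)\|=1\}$.

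### 3.2. Performance guarantee

Call spike $k$ *weak* if $\|d_k\|\le3\lambda/4$, *strong* if $\|d_k\|\ge5\lambda/4$, and *borderline* otherwise. Let $S\le K$ be the number of borderline spikes.

**Theorem 1.** *There is a numerical constant $C_0$ with the following property. Fix $\lambda>0$, $\delta\in(0,1)$ and a signal with $\Delta\ge2/f_c$. Let $B$ satisfy the isotropy and incoherence properties, and suppose that*

$$f_c\ge C_0\,\mu KL\sqrt{1+S}\,\log\frac N\delta,\qquad\lambda\ge C_0\Big(\epsilon+(1+S)^{1/4}\sigma\sqrt{L+\log\tfrac N\delta}\Big).\tag{5}$$

*Then, with probability at least $1-\delta$, the following holds for all $\|w^{\rm b}\|\le\epsilon$. Program (4) has a unique solution, with a unique atomic decomposition $\hat Z=\sum_{k=1}^Kc(\hat\tau_k)\hat d_k^T$ (zero terms being ignored), and for every $k$*

$$\|\hat d_k-d_k\|\le1.1\lambda,\tag{6a}$$

$$f_c|\hat\tau_k-\tau_k|\le\min\{0.05,\ 0.04\lambda/\|d_k\|\}.\tag{6b}$$

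*Moreover, $\hat d_k\ne0$ for strong spikes, $\hat d_k=0$ for weak spikes, and*

$$\{\hat\tau_k:\hat d_k\ne0\}\subseteq\hat{\mathcal T}\subseteq\{\hat\tau_k:k\text{ is not weak}\}.\tag{6c}$$

To compare with [1], take $\sigma=0$ and $\lambda=C_0\epsilon$. Since $S\le K$, the bandwidth $f_c\ge C\mu K^{3/2}L\log(N/\delta)$ suffices for all amplitudes, and this is a weaker requirement than that of [1]. The first quantity in (3) is at most $C\epsilon$, and each of the first two sums has at most one term. The second quantity is at most $C\epsilon\min\{1,\epsilon/|\tilde a_k|\}$, and the third is zero.

If in addition $\min_k|\tilde a_k|\ge\frac54C_0\epsilon$, then $S=0$. The bandwidth $C_0\mu KL\log(N/\delta)$ then suffices, and $Q$ has exactly $K$ peaks. Adding weak spikes to the signal leaves $S=0$.

For purely Gaussian noise, choose $\lambda=C_0\sigma\sqrt{L+\log(N/\delta)}$. If all spikes are strong, then (6b) reads

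$$|\hat\tau_k-\tau_k|\le\frac{C\sigma\sqrt{L+\log(N/\delta)}}{|a_k|f_c^{3/2}}.$$

For bounded $L$, this is the rate obtained in [8] with a known point spread function.

### 3.3. Sharpness

The first proposition shows that (6a), (6b) and the detection threshold have the optimal order under bounded noise. Its hypothesis on $Bh$ fails with probability at most $e^{-N/(3\mu L)}$, by Chernoff's bound.

**Proposition 1.** *Let $\sigma=0$, $d_k=\tilde a_kh$ and $\|Bh\|^2\le2N$. Each of the following changes alters $\mathcal X(Z^\star)$ by at most $\epsilon$, so no estimator can distinguish the changed signal from the original for all admissible noise:*

- *changing one $\tilde a_k$ by $\epsilon/\sqrt2$;*
- *moving one $\tau_k$ by at most $\epsilon/(9f_c|\tilde a_k|)$;*
- *deleting one spike with $|\tilde a_k|\le\epsilon/\sqrt2$.*

*Proof.* The vector $\operatorname{diag}(Bh)c(\tau)$ has norm at most $\sqrt2$. Its derivative in $\tau$ has norm at most $2\sqrt2\pi f_c<9f_c$. ∎

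The second proposition explains why we replace (2). It also shows that the constant in the third bound of (3), as stated in [1], must grow with $K$.

**Proposition 2.** *Let $L=1$, $b_n\equiv1$ and $f_c=2KJ$ with an integer $J\ge1$. There are a signal with $\Delta\ge2/f_c$ and arbitrarily large amplitudes, and noise of norm $\epsilon$, for which the solution of (2) has $2K$ spikes and the third quantity in (3) is at least $\sqrt K\epsilon/4$.*

*Proof.* Let $x_0=\sum_{k<K}c(k/K)$ and $x_1=\sum_{k<K}c((k+\frac12)/K)$, where $k$ starts at $0$. Then

$$\|x_1\|^2=K^2(4J+1)/N,\qquad\|x_0+x_1\|^2=4K^2(2J+1)/N.$$

Put $\beta=\epsilon/\|x_1\|$ and $\beta'=\epsilon/\|x_0+x_1\|\le\beta/\sqrt2$. Take $Z^\star=ax_0$ with $a\ge\beta$, and $w=\beta x_1$.

The vector $(a-\beta')x_0+(\beta-\beta')x_1$ has positive coefficients. Its residual is $\beta'(x_0+x_1)$, of norm $\epsilon$. A positive multiple of this residual has dual polynomial $(2J+1)^{-1}\sum_{|m|\le J}e^{4\pi\mathrm iKm\tau}$, which equals $1$ on $\frac1{2K}\mathbb Z$ and has modulus less than $1$ elsewhere. By duality and strict convexity of the constraint ball, this vector is the unique solution. Its spurious mass is $K(\beta-\beta')\ge(1-2^{-1/2})\epsilon\sqrt{4K/5}\ge\sqrt K\epsilon/4$. ∎

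## 4. PROOF OF THEOREM 1

We write the optimality conditions as a fixed-point equation, solve it approximately by a series expansion, and correct the result by a contraction in $\ell_2$.

### 4.1. Normalization and the kernel

Rescale so that $\lambda=1$, and set

$$\Lambda=\lceil\log(M/\delta)\rceil,\qquad\kappa=\mu KL/M,\qquad\vartheta^2=\Lambda\kappa+\sigma^2(L+\Lambda).$$

By (5), we may assume

$$\vartheta^2\sqrt{1+S}\le c_0,\qquad\epsilon\le c_0,\tag{7}$$

where $c_0$ is a small numerical constant, chosen last.

Use the variable $t=M\tau$ and the frequencies $\nu_n=2\pi n/M\in(-\pi,\pi)$. Order the points $t_k=M\tau_k$ and extend them by $t_{k+K}=t_k+M$. All other quantities indexed by spikes are extended periodically. Consecutive points are at least $4$ apart.

A *polynomial* means a combination of the functions $e^{\mathrm i\nu_nt}$ with vector or matrix coefficients. By Bernstein's inequality, polynomials satisfy

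$$\|P^{(j)}\|_\infty\le\pi^j\|P\|_\infty,\qquad\|P\|_\infty\le2\max_{t\in\frac14\mathbb Z}\|P(t)\|.\tag{8}$$

Let $\Phi(t)$ be the $N\times L$ matrix with rows $\sqrt{\omega_n}e^{-\mathrm i\nu_nt}b_n^T$, and let $\xi_n=\bar b_nb_n^T-I$. The $\xi_n$ are i.i.d. and Hermitian, with

$$\mathbb E\xi_n=0,\qquad\|\xi_n\|\le\mu L,\qquad\mathbb E\xi_n^2\preceq\mu LI.\tag{9}$$

Poisson summation gives

$$\Phi(t)^H\Phi(t')=\sum_{m\in\mathbb Z}\varphi(t-t'+mM)I+E(t-t'),\qquad E(t)=\sum_n\omega_ne^{\mathrm i\nu_nt}\xi_n,$$

where

$$\varphi(t)=\int_{-1/2}^{1/2}2\cos^2(\pi f)e^{2\pi\mathrm ift}\,df=\frac{\sin\pi t}{\pi t(1-t^2)}.$$

Define $W(t)=\sqrt N\sum_n\omega_ne^{\mathrm i\nu_nt}\bar b_nw^{\rm g}_n$, and define $W^{\rm b}$ in the same way from $w^{\rm b}$.

**Lemma 1.** *Let $\gamma=-\varphi''(0)=\pi^2/3-2\in[1.28,1.29]$ and $\psi(t)=1/(\pi(t^3-t))$.*

1. *For $j=0,\dots,4$, $\|\varphi^{(j)}\|_\infty$ is at most $1,\ 1.14,\ 1.29,\ 2.28,\ 4.01$ respectively. For all $j$, $|\varphi^{(j)}(t)|\le C4^j(1+|t|)^{-2}$.*
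2. *$0.58\le\varphi(t)\le1-0.53t^2$ for $|t|\le0.8$. Also, $|\varphi(t)|\le0.65$ for $|t|\ge0.8$, and $|\varphi(t)|\le0.065$ for $|t|\ge1.9$.*
3. *$|\varphi^{(j)}(t)|\le3.5^j\psi(|t|)$ for $|t|\ge3$ and $j\le4$. Also, $2\sum_{m\ge1}\psi(3.8m)\le0.015$ and $2\sum_{m\ge1}\psi(3m)\le0.032$.*

*Proof.* The function $\varphi$ is a characteristic function with second moment $\gamma$ and fourth moment $24-4\pi^2+\pi^4/5<4.01$. Cauchy–Schwarz gives the odd-order bounds in part 1, and two integrations by parts give the decay.

The first claim in part 2 is Taylor's theorem. For the others, $\varphi(t)=\prod_{m\ge2}(1-t^2/m^2)$ decreases on $[0,2]$, $\varphi(0.8)<0.65$, and $|\varphi(t)|\le\psi(t)<0.065$ for $t\ge1.9$.

For part 3, write $\varphi(t)=-\psi(t)\sin\pi t$ and $\pi\psi(t)=\int_0^\infty e^{-tz}(\cosh z-1)\,dz$. Give $z$ the probability density proportional to this integrand. Jensen's inequality yields

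$$|\varphi^{(j)}(t)|\le\psi(t)\big(\mathbb E(\pi^2+z^2)^2\big)^{j/4}.$$

The expectation decreases in $t$. At $t=3$ it equals $\pi^4+2\pi^2\psi''/\psi+\psi^{(4)}/\psi<136<3.5^4$. The two sums follow from $\psi(am)\le\psi(a)/m^3$. ∎

### 4.2. The optimality conditions as a fixed point

Put $\rho_k=1/\|d_k\|\le4/3$ if $k$ is not weak, and $\rho_k=0$ if it is. Put $u_k=\rho_kd_k$. We parametrize candidate solutions by $\theta_k=(v_k,r_k)\in\mathbb C^L\times\mathbb R$ through

$$\hat d_k=d_k-v_k,\qquad s_k=\rho_kr_k,\qquad\hat t_k=t_k+s_k.$$

Let $\mathcal D$ be the convex set on which $\theta_k=(d_k,0)$ for weak $k$, and $\|v_k\|\le1.1$, $|r_k|\le0.075$ for all other $k$. On $\mathcal D$ we have $|s_k|\le0.1$. Write $|\theta_k|=\|v_k\|+3.5|r_k|$, which is at most $1.3625$ on $\mathcal D$, and $\|\theta\|_2^2=\sum_{k=1}^K|\theta_k|^2$.

The dual polynomial of the candidate $\theta$ is

$$Q=\sum_{l\in\mathbb Z}\Psi_l+P_\theta,\qquad P_\theta=E[\theta]+W+W^{\rm b},$$

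where

$$\Psi_l(t)=\varphi(t-t_l)d_l-\varphi(t-\hat t_l)\hat d_l,\qquad E[\theta](t)=\sum_{l=1}^K\big(E(t-t_l)d_l-E(t-\hat t_l)\hat d_l\big).$$

Define $g_0(\theta_l)=v_l$ and $g_j(\theta_l)=(-s_l)^{j-1}r_l(u_l-\rho_lv_l)$ for $j\ge1$. These functions are bounded and Lipschitz on $\mathcal D$, uniformly in $j$ and in the amplitudes. Taylor expansion gives

$$\Psi_l(t)=\sum_{j\ge0}\frac{\varphi^{(j)}(t-t_l)}{j!}g_j(\theta_l),\qquad E[\theta](t)=\sum_{j\ge0}\sum_{l=1}^K\frac{E^{(j)}(t-t_l)}{j!}g_j(\theta_l).\tag{10}$$

The mean value theorem also gives

$$\|\Psi_l^{(j)}(t)\|\le\|v_l\||\varphi^{(j)}(t-\hat t_l)|+|r_l|\max_{|s|\le0.1}|\varphi^{(j+1)}(t-t_l-s)|.\tag{11}$$

Let $I_k=\sum_{l\in\mathbb Z\setminus\{k\}}\Psi_l$. By (11) and Lemma 1(3),

$$\|I_k^{(j)}(t)\|\le0.0205\cdot3.5^j\quad(|t-t_k|\le0.1,\ j\le3),\qquad\|I_k''(t)\|\le0.535\quad(|t-t_k|\le0.9).\tag{12}$$

Call a polynomial $P$ *small* if $\|P\|_\infty\le10^{-3}$. For $\theta\in\mathcal D$ and small $P$, set

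$$e_k=(I_k+P)(\hat t_k),\quad e_k'=(I_k+P)'(\hat t_k),\quad G_k=\varphi(s_k)d_k+e_k,\quad H_k=\varphi'(s_k)d_k+e_k'.$$

When $P=P_\theta$, we have $G_k=Q(\hat t_k)+\hat d_k$ and $H_k=Q'(\hat t_k)$. Let $\Pi$ be the projection onto the unit ball. Define $F_k(\theta;P)=(d_k,0)$ for weak $k$, and otherwise

$$F_k(\theta;P)=\big(d_k-G_k+\Pi(G_k),\ \ r_k+\gamma^{-1}\rho_k\langle H_k,G_k\rangle\big).$$

**Lemma 2.** *For small $P$, the map $F(\cdot;P)$ sends $\mathcal D$ into itself, and its non-weak outputs satisfy $\|v\|\le1.03$ and $|r|\le0.07$. There is a symmetric nonnegative matrix $A$, with row sums at most $0.9$, such that for $\theta,\theta^\circ\in\mathcal D$ and small $P,P_\circ$,*

$$|F_k(\theta;P)-F_k(\theta^\circ;P_\circ)|\le\sum_{l=1}^KA_{kl}|\theta_l-\theta_l^\circ|+3\sum_{j=0}^1\|P^{(j)}(\hat t_k)-P_\circ^{(j)}(\hat t_k^\circ)\|.\tag{13}$$

*Proof.* Fix a non-weak $k$ and drop the index. By (8) and (12), the triple $(r,e,e')$ lies in the convex set $|r|\le0.075$, $\|e\|\le0.025$, $\|e'\|\le0.08$. On this set Lemma 1(1) gives

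$$\|d-G\|\le0.03,\quad\rho\|G\|\le1.034,\quad\|H\|\le0.18,\quad|\varphi'(s)|\le0.13,\tag{14}$$

together with $|\gamma s+\varphi(s)\varphi'(s)|\le0.016|s|$ and $|\gamma+\varphi(s)\varphi''(s)|\le0.03$.

Write $F_k=(v^+,r^+)$. Then $\|v^+\|\le1.03$, and

$$\gamma r^+=\|d\|\big(\gamma s+\varphi(s)\varphi'(s)\big)+\varphi'(s)\langle u,e\rangle+\langle e',\rho G\rangle$$

has modulus at most $0.0012+0.0033+0.0828<0.07\gamma$.

Next,

$$\gamma\,\partial_rr^+=\gamma+\varphi(s)\varphi''(s)+\rho\varphi''(s)\langle u,e\rangle+\rho\varphi'(s)\langle H,u\rangle.$$

Hence the partial derivatives of $r^+$ in $r$, $e$ and $e'$ have norms at most $0.082$, $0.19$ and $0.81$. The map $G\mapsto G-\Pi(G)$ is 1-Lipschitz. Writing $\mathrm d$ for increments, we obtain

$$|\mathrm dF_k|\le0.42|\mathrm dr_k|+1.7\|\mathrm de_k\|+2.9\|\mathrm de_k'\|.$$

We have $\partial_{r_l}\Psi_l=\varphi'(\cdot-\hat t_l)\rho_l\hat d_l$ and $\|\rho_l\hat d_l\|\le2.47$. With (12), this gives for $j=0,1$

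$$\|\mathrm d[I_k^{(j)}(\hat t_k)]\|\le3.5^j\Big(2.47\sum_{l\ne k}\psi(3.8|l-k|)|\mathrm d\theta_l|+0.0274|\mathrm d\theta_k|\Big).$$

Reducing $l$ modulo $K$ gives (13), with row sums at most

$$0.12+(1.7+2.9\cdot3.5)(2.47\cdot0.015+0.0274)<0.9.\qquad∎$$

**Lemma 3.** *Suppose that $\theta\in\mathcal D$, that $P_\theta$ is small, and that $F(\theta;P_\theta)=\theta$. Then $\|Q\|\le1$ everywhere, with equality only at points $\hat t_k$ with $k$ not weak. Moreover, $Q(\hat t_k)=\hat d_k/\|\hat d_k\|$ whenever $\hat d_k\ne0$, and $\hat d_k\neq0$ for every strong $k$.*

*Proof.* For non-weak $k$, the fixed-point equation says that $\hat d_k=G_k-\Pi(G_k)$ and $\langle H_k,G_k\rangle=0$. Thus $Q(\hat t_k)=\Pi(G_k)$, which gives the interpolation claim. For strong $k$, (14) gives $\|G_k\|>1$, so $\hat d_k\ne0$.

For non-weak $k$ and $|x|\le0.8$, write

$$Q(\hat t_k+x)=\varphi(x)\Pi(G_k)+xH_k+R(x).$$

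Then $R(0)=R'(0)=0$, and

$$R''(x)=\varphi''(x)(d_k-G_k)+\big(\varphi''(x+s_k)-\varphi''(x)\big)d_k+(I_k+P_\theta)''(\hat t_k+x).$$

Hence $\|R''\|\le1.29\cdot0.03+2.28\cdot0.075+0.535+0.01<0.76$. Since $H_k$ is orthogonal to $\Pi(G_k)$,

$$\|Q(\hat t_k+x)\|\le\sqrt{\varphi(x)^2+0.18^2x^2}+0.38x^2\le1-0.1x^2.$$

Any other point $t$ lies between two consecutive spikes. By (11) and Lemma 1, the nearer one contributes at most $1.1\cdot0.65+0.075\cdot1.14<0.801$, or at most $0.75$ if it is weak. The farther one contributes at most $1.1\cdot0.065+0.075\cdot1.14=0.157$. All remaining spikes contribute at most $0.0205$, and $P_\theta$ at most $0.001$. The total is less than $1$. ∎

### 4.3. Operator norm bounds

We use the matrix Bernstein inequality [12]. A sum of independent centered $n_1\times n_2$ matrices $X_n$ with $\|X_n\|\le R$ has norm at least $x$ with probability at most $(n_1+n_2)\exp(-x^2/(2v+2Rx/3))$. Here $v$ bounds both $\|\sum\mathbb EX_nX_n^H\|$ and $\|\sum\mathbb EX_n^HX_n\|$.

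**Lemma 4.** *With probability at least $1-\delta/2$, the following hold for all $\theta,\theta^\circ\in\mathcal D$, all points with $|p_k-t_k|\le0.1$, all $\|w^{\rm b}\|\le\epsilon$, and $j=0,1$.*

1. *The polynomial $U=E[\theta]-E[\theta^\circ]$ satisfies $\|U\|_\infty+(\sum_k\|U^{(j)}(p_k)\|^2)^{1/2}\le C\vartheta\|\theta-\theta^\circ\|_2$.*
2. *$\|W^{\rm b}\|_\infty+(\sum_k\|(W^{\rm b})^{(j)}(p_k)\|^2)^{1/2}\le C\epsilon$.*
3. *The matrix $[\Phi(p_1),\dots,\Phi(p_K)]$ is injective.*

*Proof.* Let $\alpha_n=(e^{\mathrm i\nu_nt_k})_{k\le K}$. By Lemma 1(3), $\|\sum_n\omega_n\alpha_n\alpha_n^H-I\|\le0.015$. For any $j\ge0$,

$$\big(E^{(j)}(t_k-t_l)\big)_{k,l}=\sum_n\omega_n(\mathrm i\nu_n)^j\alpha_n\alpha_n^H\otimes\xi_n.$$

By (9), matrix Bernstein applies with $R=2\pi^j\kappa$ and $v=3\pi^{2j}\kappa$. The same parameters, with $j=0$, apply to the block row $(E(t-t_l))_l$ for fixed $t$. Take $x=C(j+1)\pi^j\sqrt{\kappa\Lambda}$, and use a union bound over $j$ and over the $4M$ grid points in (8). With the stated probability, for all $j$ and $t$,

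$$\big\|(E^{(j)}(t_k-t_l))_{k,l}\big\|+\big\|(E^{(j)}(t-t_l))_l\big\|\le C4^j\vartheta.\tag{15}$$

Part 1 follows from (10), (15) and Taylor expansion about $t_k$.

By (15), $[\Phi(t_1),\dots,\Phi(t_K)]$ has norm at most $2$. Differentiating $j$ times multiplies this bound by at most $\pi^j$, and $\|\Phi(t)\|$ does not depend on $t$. Since $W^{\rm b}(t)=\Phi(t)^H(\sqrt{N\omega_n}w^{\rm b}_n)_n$ and $N\omega_n\le2$, part 2 follows by Taylor expansion.

Finally, expanding in both arguments shows that the Gram matrix in part 3 is within $0.015+C\vartheta<1$ of the identity. ∎

### 4.4. A moment bound

Regard $V=\mathbb C^L$ as a real Euclidean space. A *field* is a family $X=(X_k)_{k\le K}$ of random real scalars, or of random vectors in $V$. *Monomials* are the fields generated by the following rules, in which $j\ge0$ and the deterministic points $p_k$ are arbitrary.

- **(M0)** A deterministic field with entries of norm at most $1$ has degree $0$.
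- **(M1)** The field $(4^{-j}W^{(j)}(p_k))_k$ has degree $1$.
- **(M2)** An entrywise product of two monomials (multiplication by a scalar, or inner product) has the sum of their degrees.
- **(M3)** If $T_{kl}$ are deterministic real-linear maps with $\sum_l\|T_{kl}\|\le1$ for each $k$, then $(\sum_lT_{kl}X_l)_k$ has the degree of $X$.
- **(M4)** For a vector monomial $X$, the field $(4^{-j}\sum_{l=1}^KE^{(j)}(p_k-t_l)X_l)_k$ has degree one more than $X$.

**Lemma 5.** *Every scalar monomial $X$ of degree $m\le4\Lambda$ satisfies $|\mathbb EX_k|\le(C\vartheta)^m$.*

*Proof.* Suppose that (M4) is used $m_1$ times and (M1) is used $m_2$ times, so $m=m_1+m_2$. By (7), $m\kappa\le1$.

*Step 1: unfolding.* Each use of (M3) or (M4) introduces a summation label $l_i\in\{1,\dots,K\}$. Number the labels from the outside in. The operation that introduces $l_i$ is then evaluated at an earlier label $l_{i^-}$, where $i^-<i$ and $l_0=k$. For each use of (M3), extract the weight $\|T_{l_{i^-}l_i}\|$.

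By induction on the rules, what remains for fixed labels is a deterministic number in $[-1,1]$ times a product of *chains* $\langle a,U_1\cdots U_ja'\rangle$. Each end $a,a'$ is a deterministic vector of norm at most $1$ or a noise vector from (M1). Each $U_i$ is a deterministic contraction, a matrix from (M4), or the adjoint of such a matrix. The positions of the random factors do not depend on the labels.

*Step 2: the Gaussian noise.* Condition on $B$ and apply Wick's formula. If $m_2$ is odd, the expectation vanishes. Otherwise it is a sum over pairings of the noise ends. For a standard complex Gaussian $\mathsf g$,

$$\mathbb E\langle a,\alpha\mathsf g\rangle\langle\alpha'\mathsf g,a'\rangle=\tfrac12\langle a,\alpha\alpha'^Ha'\rangle.$$

Each pair therefore joins two ends through an operator $\sigma^2\sum_n\beta(n)(I+\xi_n)$ with $|\beta(n)|\le\omega_n$. Split it into $\sigma^2$ times a deterministic contraction and $\sigma^2$ times a *link* $\sum_n\beta(n)\xi_n$.

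A pairing produces longer chains and closed loops. A loop is a trace on $V$, hence a sum of $2L$ chains with deterministic unit ends. When the ends are paired one at a time, at most one choice of partner closes a loop. Consequently

$$\sum_{\text{pairings}}(2L)^{\#\text{loops}}\le(2L+m)^{m_2/2}.$$

A product of chains with deterministic ends is a single chain, by inserting rank-one contractions. It therefore suffices to bound by $C^m(m\kappa)^{m_1/2}$ the weighted label sum of the expectation of one such chain. This chain has $q$ random factors, where $m_1\le q\le m$. Of these, $m_1$ come from (M4) and the others are links. The case $q=0$ is immediate.

*Step 3: moments of one chain.* Each random factor has the form $\sum_n\beta(n)\xi_n$. Separate the real and imaginary parts of $\beta$, absorb multiplication by $\mathrm i$ into a neighboring contraction, and express both parts through $\beta$ and $\bar\beta$. At a cost of $2^q$, we are left with

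$$\sum_{n_1,\dots,n_q}\prod_{i=1}^q\beta_i(n_i)\ \mathbb E\langle a,T_0\xi_{n_1}T_1\cdots\xi_{n_q}T_qa'\rangle,\tag{16}$$

where the $T_i$ are deterministic contractions. The expectation depends on $(n_i)$ only through the partition $\mathcal P$ that records which indices are equal. Call it $\mathfrak m(\mathcal P)$. It vanishes if $\mathcal P$ has a singleton, and otherwise

$$|\mathfrak m(\mathcal P)|\le(\mu L)^{q-|\mathcal P|}.\tag{17}$$

To see (17), read the chain from right to left as a product of operators between $V$-valued $L^2$ spaces. The first occurrence of a given $\xi$ maps $f$ to $\xi f$, where $f$ is independent of $\xi$. By (9) this map has norm at most $\sqrt{\mu L}$. The last occurrence, followed by averaging over $\xi$, is the adjoint of such a map. Every intermediate occurrence has norm at most $\mu L$.

By Möbius inversion on the partition lattice, write $\mathfrak m(\mathcal P)=\sum_{\mathcal P'\le\mathcal P}\mathfrak c(\mathcal P')$, where $\le$ denotes refinement. A block split into $j$ parts contributes $(-1)^{j-1}(j-1)!$ to the Möbius function, and a set of size $b$ has at most $b^b\le e^bb!$ ordered partitions. Hence $\mathfrak c(\mathcal P)=0$ if $\mathcal P$ has a singleton, and in general

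$$|\mathfrak c(\mathcal P)|\le\prod_{J\in\mathcal P}e^{|J|}|J|!\,(\mu L)^{|J|-1},$$

uniformly in the labels. Expression (16) equals

$$\sum_{\mathcal P}\mathfrak c(\mathcal P)\prod_{J\in\mathcal P}\Sigma_J,\qquad\Sigma_J=\sum_n\prod_{i\in J}\beta_i(n).$$

*Step 4: summing the labels.* Let $|J|=b$. We always have $|\Sigma_J|\le2^bM^{1-b}$. If $J$ contains no link, then

$$\Sigma_J=M^{-b}\sum_nf(\nu_n)e^{\mathrm i\nu_nx}.$$

Here $f$ is a product of $b$ functions of the form $2\cos^2(\nu/2)(\pm\mathrm i\nu/4)^j$, and $x$ is a signed sum of the arguments $p_{l_{i^-}}-t_{l_i}$ of the factors in $J$. The function $f$ vanishes to second order at $\pm\pi$, and $|f|+|f''|\le C^b$. Two summations by parts give

$$|\Sigma_J|\le C^bM^{1-b}\big(1+\operatorname{dist}(x,M\mathbb Z)\big)^{-2}.\tag{18}$$

Now sum the labels from last to first.

- A label from (M3) costs at most $1$, because of its weight.
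- The last label $l_i$ of a block without links costs at most $C$. Indeed, $x$ equals $\pm t_{l_i}$ plus a function of earlier labels, so (18) and the separation apply.
- Every other label from (M4) costs at most $K$.

A block of size $b$ has at most $b-1$ labels of the third kind, whether or not it contains a link. The total is therefore at most

$$C^q\sum_{\mathcal P\text{ without singletons}}\ \prod_{J\in\mathcal P}|J|!\,\kappa^{|J|-1}\le C^q\sum_{1\le j\le q/2}\binom{q-1}{j-1}\frac{q!}{j!}\kappa^{q-j}\le C^q(q\kappa)^{q/2}.$$

The first inequality counts partitions into $j$ linearly ordered blocks. The result is at most $C^m(m\kappa)^{m_1/2}$. With Step 2,

$$|\mathbb EX_k|\le C^m(m\kappa)^{m_1/2}\big(\sigma^2(2L+m)\big)^{m_2/2}\le(C\vartheta)^m.\qquad∎$$

For a field $X$, let $[X]_m$ be the infimum of $\sum_i|c_i|$ over representations $X=\sum_ic_iX^i$ with monomials $X^i$ of degree $m$. For each outcome these monomials are uniformly bounded, so $[\cdot]_m$ is a complete norm on the fields for which it is finite.

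Let $1\le m\le\Lambda$ and $p=\lceil\Lambda/m\rceil$. If $X$ is a monomial of degree $m$, then $(\|X_k\|^{2p})_k$ is a scalar monomial of degree $2pm\in[2\Lambda,4\Lambda]$. Lemma 5, Minkowski's inequality and Markov's inequality therefore give, for every field with $[X]_m<\infty$,

$$\mathbb P\big\{\|X_k\|>(C\vartheta)^m[X]_m\big\}\le e^{-6\Lambda}.\tag{19}$$

### 4.5. An approximate fixed point

**Lemma 6.** *With probability at least $1-\delta/2$, there is $\tilde\theta\in\mathcal D$ such that $\tilde P=E[\tilde\theta]+W$ satisfies*

$$\|\tilde P\|_\infty\le C\vartheta,\qquad\|F(\tilde\theta;\tilde P)-\tilde\theta\|_2\le C\vartheta\sqrt{1+S}.$$

*Proof.* By Lemma 2, $F(\cdot;0)$ has a deterministic fixed point $\theta^0\in\mathcal D$. Its non-weak entries satisfy $\|v\|\le1.03$ and $|r|\le0.07$. For $\zeta$ supported on the strong indices, let $\mathcal H(\zeta,P)$ be the restriction of $F(\theta^0+\zeta;P)-\theta^0$ to those indices. We treat $\zeta$ as a pair of fields, one vector and one scalar.

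*Step 1: analyticity.* We claim that, for a numerical constant $C_*$ and for $\zeta,P$ in a numerical neighborhood of zero,

$$\mathcal H(\zeta,P)=D\zeta+\sum_{(a,b)\ne(0,0),(1,0)}\mathcal H_{a,b}.\tag{20}$$

Here $\mathcal H_{a,b}$ is a linear combination of expressions built with (M0), (M2) and (M3) from $a$ components of $\zeta$ and $b$ fields $(4^{-j}P^{(j)}(t_k))_k$. Its coefficients have absolute sum at most $C_*^{a+b}$.

Indeed, for $j=0,1$,

$$P^{(j)}(\hat t_k)=\sum_i\frac{s_k^i}{i!}P^{(i+j)}(t_k),\qquad I_k^{(j)}(\hat t_k)=\sum_{i,i'}\frac{s_k^i}{i!\,i'!}\sum_{l\ne k}\varphi^{(i+i'+j)}(t_k-t_l)g_{i'}(\theta_l).$$

By Lemma 1(1), the sum over $l$ is $C4^{i+i'+j}$ times an operation (M3). Thus $e_k$ and $e_k'$ have expansions with numerical majorants. The same holds for $\varphi(s_k)$, $(1-\varphi(s_k))d_k$ and $\varphi'(s_k)d_k$, since $s_k^id_k=\rho_k^{i-1}r_k^iu_k$ for $i\ge1$.

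It remains to consider $\Pi$. For strong $k$ we have $\|G_k\|>1$, so

$$\Pi(G_k)=Y_k\langle Y_k,Y_k\rangle^{-1/2},\qquad Y_k=\rho_kG_k=\varphi(s_k)u_k+\rho_ke_k.$$

At $(\zeta,P)=(0,0)$ we have $\|Y_k\|\ge0.96$, so the binomial series about that point has a numerical majorant. Products and compositions of these series give (20).

By (13), the blocks of $D$ satisfy $\|D_{kl}\|\le A_{kl}$. Hence $(\mathrm{Id}-D)^{-1}$ has block row sums at most $10$, and each of its components is a bounded multiple of an operation (M3).

*Step 2: a formal solution.* Let $\eta>0$ be a small numerical constant. Consider formal series of fields $X(z)=\sum_mz^mX^{[m]}$ with the complete norm $\sum_m\eta^m[X^{[m]}]_m$. This norm is submultiplicative under (M2) and does not increase under (M3). Applying (M4) and multiplying by $z$ has norm at most $\eta$.

For a series $\zeta$ with zero constant term, define through (10)

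$$P(z)=z\big(E[\theta^0+\zeta(z)]+W\big).$$

On the unit ball of $\zeta$, every series $(4^{-j}P^{(j)}(p_k))_k$ has norm at most $C\eta$ and is $C\eta$-Lipschitz in $\zeta$. By (20), the map

$$\zeta\longmapsto(\mathrm{Id}-D)^{-1}\big(\mathcal H(\zeta,P)-D\zeta\big)$$

has norm at most $C\eta$ at zero. Its Lipschitz constant on a small ball of radius $x$ is at most $C(\eta+x)$. For small $\eta$ it therefore has a fixed point of norm at most $C\eta\le1$, with zero constant term. This fixed point solves $\mathcal H(\zeta,P)=\zeta$ as a formal series.

The components of $\zeta^{[m]}$ have $[\cdot]_m$-norm at most $\eta^{-m}$, and so does the constant field with entries $P^{[m]}(t)$, for each fixed $t$. Each $P^{[m]}$ is a polynomial in $t$. Apply (19) to all entries of $\zeta^{[m]}$ and to $P^{[m]}$ at the grid points of (8). Outside an event of probability $5M\Lambda e^{-6\Lambda}\le\delta/2$,

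$$\|\zeta^{[m]}\|_\infty,\ \|P^{[m]}\|_\infty\le(C_1\vartheta)^m\qquad(1\le m\le\Lambda),\tag{21}$$

where $C_1\ge1$ is numerical.

*Step 3: truncation.* Fix an outcome satisfying (21), and use the norms $\|X\|_{(R)}=\sum_mR^m\|X^{[m]}\|_\infty$. These are also submultiplicative and do not increase under (M3). Put

$$\tilde\zeta(z)=\sum_{m=1}^\Lambda z^m\zeta^{[m]},\qquad\tilde P(z)=z\big(E[\theta^0+\tilde\zeta(z)]+W\big).$$

Then $\tilde P^{[m]}=P^{[m]}$ for $m\le\Lambda$.

To bound the later coefficients, take $R=1/(2C_1\vartheta)\le\sqrt M$, so that $\|\tilde\zeta\|_{(R)}\le1$. The crude bound $\|E^{(j)}\|_\infty\le\pi^j\mu L$ gives $\|E[\theta^0+\tilde\zeta]\|_{(R)}\le CK\mu L\le CM$. Also $\|W\|_\infty\le CM$, because $W=P^{[1]}-E[\theta^0]$. Hence

$$\|\tilde P^{[m]}\|_\infty\le CM^{3/2}R^{-m}\le(C\vartheta)^m\qquad(m>\Lambda\ge\log M).$$

All coefficients of $\tilde\zeta$ and $\tilde P$ are thus bounded by $(C\vartheta)^m$.

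Now take $R'=c/\vartheta$ with $c$ small. Then $\|\tilde\zeta\|_{(R')}$ and $\|\tilde P\|_{(R')}$ are at most $1/(4C_*)$. By (8) and (20), the series $\mathcal H(\tilde\zeta,\tilde P)-\tilde\zeta$ has $(R')$-norm at most $C$. Its coefficients of order at most $\Lambda$ agree with those of $\mathcal H(\zeta,P)-\zeta$, so they vanish. Its value at $z=1$ therefore has sup norm at most $C(\vartheta/c)^{\Lambda+1}\le C\vartheta/M$.

Set $\tilde\theta=\theta^0+\tilde\zeta(1)$ and $\tilde P=\tilde P(1)$. Both $\tilde\zeta(1)$ and $\tilde P$ have sup norm at most $C\vartheta$, so $\tilde\theta\in\mathcal D$ and $\tilde P$ is small. The residual $|F_k(\tilde\theta;\tilde P)-\tilde\theta_k|$ is at most $C\vartheta/M$ for strong $k$ and is zero for weak $k$. For borderline $k$ we have $\tilde\theta_k=\theta^0_k=F_k(\theta^0;0)$, and (13) bounds the residual by $C\vartheta$. Summing squares proves the lemma. ∎

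### 4.6. Completion of the proof

Work on the events of Lemmas 4 and 6, and fix any admissible $w^{\rm b}$. By (13) and Lemma 4(2),

$$\|F(\tilde\theta;P_{\tilde\theta})-\tilde\theta\|_2\le\varrho:=C\big(\vartheta\sqrt{1+S}+\epsilon\big).$$

Let $\mathcal D'=\{\theta\in\mathcal D:\|\theta-\tilde\theta\|_2\le20\varrho\}$. The radius need not be small. However, Lemma 4 and (7) give, on $\mathcal D'$,

$$\|P_\theta\|_\infty\le C(\vartheta+\epsilon+\vartheta\varrho)\le C\sqrt{c_0},$$

so $P_\theta$ is small. For $\theta,\theta^\circ\in\mathcal D'$ and $j=0,1$, (8) gives

$$\|P_\theta^{(j)}(\hat t_k)-P_{\theta^\circ}^{(j)}(\hat t_k^\circ)\|\le\|(E[\theta]-E[\theta^\circ])^{(j)}(\hat t_k)\|+C\sqrt{c_0}\,|r_k-r_k^\circ|.$$

Since $\|A\|\le0.9$, inequality (13) and Lemma 4(1) show that $\theta\mapsto F(\theta;P_\theta)$ is $0.95$-Lipschitz in $\|\cdot\|_2$ once $c_0$ is small. It maps $\mathcal D'$ into itself, by Lemma 2 and because $0.95\cdot20\varrho+\varrho=20\varrho$. Hence it has a fixed point $\theta$, to which Lemma 3 applies.

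Let $\mathsf r$ be the weighted residual of this candidate, with entries $\sqrt{N\omega_n}(y_n-\mathcal X(\hat Z)_n)$, so that $Q(t)=\Phi(t)^H\mathsf r$. Take any other matrix, with an atomic decomposition $(t_j',d_j')$ and weighted residual $\mathsf r'$. By the interpolation property in Lemma 3, its objective value in (4) exceeds that of the candidate by at least

$$\frac12\|\mathsf r'-\mathsf r\|^2+\sum_j\big(\|d_j'\|-\langle Q(t_j'),d_j'\rangle\big)\ge0.$$

The candidate is therefore optimal. Every optimal decomposition has the same residual and is supported on $\{\hat t_k\}$, so by Lemma 4(3) it coincides with the candidate.

Finally, $\theta\in\mathcal D$ gives (6a). It also gives (6b), because $f_c|\hat\tau_k-\tau_k|\le|s_k|/2\le0.0375\rho_k$. Weak spikes have $\hat d_k=0$ by construction, and the remaining assertions follow from Lemma 3. ∎

## 5. CONCLUSIONS

For separated spikes and a random subspace satisfying (5), penalized AtomicLift with a Hann taper returns no spurious spikes. Under bounded noise, it detects and localizes each spike as accurately as any method can, up to constants. The bandwidth is linear in $KL$, up to one logarithm, when no amplitude lies within 25% of the penalty parameter. Otherwise our proof pays a factor $\sqrt{1+S}\le\sqrt{1+K}$, and we do not know whether this factor is necessary. We also do not claim that the dependence on $L$ is optimal for Gaussian noise when all spikes share one point spread function.
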